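# A Sharp Flow-Cut Gap for Continuous Traffic Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider congested traffic in the unit cube of $\mathbb R^d$, $d\ge2$, with a prescribed transport plan. The cost is the $L^q$ norm of the traffic intensity, $1<q<\infty$. For every $q\ge d/(d-1)$, we construct a plan that cannot be routed at finite cost, although all its sub-plans can be routed at uniformly bounded cost once their travellers may exchange destinations. We determine the worst ratio between the two costs up to constants. For fixed $d$ and $q$, on a dyadic lattice of $N$ points with the Fast Marching discretization, it is of order $1$, $\sqrt{\log\log\log N}$ or $\sqrt{\log\log N}$, according as $q$ is below, equal to or above $d/(d-1)$.

**Keywords:** traffic congestion, Wardrop equilibria, flow-cut gap, Markov convexity, Fast Marching Method.

**AMS subject classifications:** 49Q22, 90B20, 46B85.

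## 1 Introduction

When travel times increase with traffic, the best route of each traveller depends on the choices of all the others. The resulting equilibria were described by Wardrop [16] and identified with the minimizers of a convex cost by Beckmann et al. [1]. In the continuous model of Carlier, Jimenez and Santambrogio [7], a measure $Q$ on paths generates a traffic intensity $i_Q$. Travel times growing like $i_Q^{q-1}$ correspond to a cost growing like $\int i_Q^q$.

Benmansour, Carlier, Peyré and Santambrogio [2] treat the case where the transport plan $\gamma$, the joint distribution of origins and destinations, is prescribed. They obtain equilibria, a dual problem on metrics, and a convergent Fast Marching scheme. Their theory is planar and assumes $q<2$, which excludes linear travel times. It also needs at least one routing of finite cost. They check this for discrete plans [2, Proposition 3.2] and indicate how it may follow from summability of the marginals [2, Remark 3.3]. For $q\ge2$, or $q\ge d/(d-1)$ in dimension $d$, the hypothesis becomes a real restriction, since a point source already has infinite cost.

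In the *long-term* problem, only the marginals $\mu_0,\mu_1$ are prescribed. There the restriction is fully understood: the cost is finite exactly when $\mu_1-\mu_0\in W^{-1,q}$ (Brasco and Petrache [6], see also [5]). A plan can be routed only if each of its sub-plans passes this test, with a uniform bound. This is the $L^q$ form of the cut condition for multicommodity flows, and it is the natural hypothesis under which to extend the existence theorem of [2] to larger exponents.

We show that this extension is false for every $q\ge d/(d-1)$. Above this exponent, our counterexample has marginals in $L^r$ for all $r<dq/(d+q)$, which is best possible. We also measure the failure. Consider plans on the unit cube with piecewise constant density at scale $h$. The worst ratio between the least $L^q$ norm of the intensity and the bound given by the cut condition is comparable to

$$\sqrt{\log\log(16+R)},\qquad R=\int_h^1 r^{-(d-1)(q-1)}\,dr,$$

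locally uniformly in $q\in(1,\infty)$. Here $R$ is the integral whose convergence at $h=0$ underlies [2, Proposition 3.2]. In the plane, the ratio therefore stays bounded as $h\to0$ precisely in the range $q<2$ of [2].

Flow-cut gaps have mostly been studied for hard capacities, that is, for $q=\infty$. They are then logarithmic on general networks [9], and a recent preprint [11] proves that they are bounded on planar ones. By our result, the planar grid behaves differently for every finite $q\ge2$. For finite $q$ and a grid of $N$ points, the best upper bounds we can extract from earlier work are $O(\log N)$, and $O(\sqrt{\log N})$ in the plane. They follow by Gaussian projection from the embeddings of Bourgain [3] and Rao [12]. We know of no earlier unbounded lower bound in this setting.

The proofs borrow from the metric theory of trees. The lower bound uses the phenomenon discovered by Bourgain [4], through the forking random walks of Lee, Naor and Peres [8]. The upper bound adapts a tree embedding of Matoušek [10], and uses localized coordinate functions in the spirit of Semmes [15]. What has to be found here is how deep a tree can be carried by a metric in the dual space of $L^q$. The answer is a depth of order $\log R$.

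Section 2 presents the model and the statements. The examples are built in section 3, and the matching upper bound is proved in section 4. Section 5 transfers both bounds to the discrete functional of [2].

## 2 The model

### 2.1 Notations and definitions

Let $\Omega=(0,1)^d$ with $d\ge2$, let $1<q<\infty$, and set

$$p:=\frac q{q-1},\qquad q_c:=\frac d{d-1},\qquad \kappa:=q(d-1)-d .$$

Thus $\kappa>-1$ has the sign of $q-q_c$, and

$$1+\kappa=(d-1)(q-1),\qquad d-p=\kappa(p-1),\qquad q(1-d/p)=-\kappa. \tag{2.1}$$

We fix a compact subinterval of $(1,\infty)$ containing $q$. The constants in $\lesssim,\gtrsim,\asymp$ depend only on this interval and on $d$.

Cubes are parallel to the axes. We write $\ell(K)$ for the side of $K$, $c_K$ for its centre, $\lambda K$ for the closed concentric cube of side $\lambda\ell(K)$, and $\langle f\rangle_K$ for the mean of $f$ on $K$. Boundaries of dyadic cubes are assigned so that the generations form nested partitions of $\overline\Omega$.

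A *plan* is a finite nonnegative measure $\gamma$ on $\overline\Omega\times\overline\Omega$. We denote by $\mathcal Q(\gamma)$ the set of measures $Q$ on Lipschitz paths $\sigma:[0,1]\to\overline\Omega$ whose image under $\sigma\mapsto(\sigma(0),\sigma(1))$ is $\gamma$. The traffic intensity is defined by

$$\int\varphi\,di_Q:=\int\int_0^1\varphi(\sigma(t))|\dot\sigma(t)|\,dt\,dQ(\sigma),\qquad\varphi\in C^0(\overline\Omega,\mathbb R_+).$$

As in [2], $\mathcal Q^q(\gamma)$ consists of the $Q\in\mathcal Q(\gamma)$ with $i_Q\in L^q(\Omega)$. We compare

$$A(\gamma):=\inf\{\|i_Q\|_q: Q\in\mathcal Q^q(\gamma)\},$$

where $\inf\emptyset=+\infty$, with

$$B(\gamma):=\sup\Big\{\int|u(x)-u(y)|\,d\gamma:\ u\text{ Lipschitz},\ \|\nabla u\|_p\le1\Big\}.$$

**Lemma 2.1.** *If $Q\in\mathcal Q^q(\gamma)$ and $u$ is Lipschitz, then $\int|u(x)-u(y)|\,d\gamma\le\int|\nabla u|\,i_Q$. In particular $B\le A$.*

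*Proof.* For $u\in C^1(\overline\Omega)$, integrate along the paths. A Lipschitz function is a limit of such functions, uniformly and in $W^{1,p}$. □

We shall also use two standard consequences of the maximal theorem.

**Lemma 2.2.** *Consider countably many cubes $K\subset\overline\Omega$, and sets $E_K\subset K$ with $|E_K|\ge|K|/2$. For $s\in\{p,q\}$ and $\lambda_K\ge0$,*

$$\Big\|\sum\lambda_K\mathbf 1_{15K}\Big\|_s\lesssim\Big\|\sum\lambda_K\mathbf 1_{E_K}\Big\|_s. \tag{2.2}$$

*If the $E_K$ are disjoint up to null sets, then for $f\ge0$,*

$$\sum\langle f\rangle_K^p|K|\lesssim\|f\|_p^p. \tag{2.3}$$

*Proof.* Let $\mathcal M$ be the uncentred maximal operator on cubes. For $f\ge0$, we have $\int_{15K}f\lesssim\int_{E_K}\mathcal Mf$, which gives (2.2) by duality. We also have $\langle f\rangle_K^p|K|\le2\int_{E_K}(\mathcal Mf)^p$, which gives (2.3). □

### 2.2 On the long-term problem

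Let $W(\gamma)$ be the infimum of $A$ over the plans having the same marginals $\mu_0,\mu_1$ as $\gamma$. It is known that

$$W(\gamma)=\sup\Big\{\int u\,d(\mu_1-\mu_0):\ u\text{ Lipschitz},\ \|\nabla u\|_p\le1\Big\}.$$

Indeed, Lemma 2.1 gives one inequality. If the supremum is finite, the Hahn–Banach theorem gives a vector field $v$ whose $L^q$ norm is this supremum, with $\int\nabla u\cdot v=\int u\,d(\mu_1-\mu_0)$ for all $u\in C^1(\overline\Omega)$. For any such field, [14, Proposition 1.3] provides a measure $Q$ on paths with initial law $\mu_0$, final law $\mu_1$ and $i_Q\le|v|$.

Exchanging two suprema, we get $\sup_{0\le\gamma'\le\gamma}W(\gamma')=\sup_u\int(u(y)-u(x))_+\,d\gamma$. Hence

$$\tfrac12B(\gamma)\le\sup_{0\le\gamma'\le\gamma}W(\gamma')\le B(\gamma). \tag{2.4}$$

Up to a factor two, $B(\gamma)$ is thus the largest long-term cost of a sub-plan.

### 2.3 Main results

**Theorem 2.3.** *Let $q\ge q_c$. There exists an absolutely continuous probability plan $\gamma$ such that*

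$$B(\gamma)<+\infty\qquad\text{and}\qquad\mathcal Q^q(\gamma)=\emptyset .$$

*If $q>q_c$, its marginals can be taken in $L^r$ for all $1\le r<r_c:=dq/(d+q)$, whereas $\mathcal Q^q(\gamma')\neq\emptyset$ for every plan $\gamma'$ with marginals in $L^{r_c}$.*

If travel times are bounded below by a positive multiple of $i^{q-1}$, this plan has no routing of finite cost, and hence no equilibrium of finite cost.

For $h=2^{-L}$, with $L\ge0$ an integer, the dyadic cubes of side $h$ are called *cells*. A plan has *resolution $h$* if it has a constant density on each product of two cells. By convention, every plan has resolution $0$. Let $G(h)\in[1,+\infty]$ be the best constant such that $A(\gamma)\le G(h)B(\gamma)$ for all plans of resolution $h$, and let

$$R(h):=\int_h^1r^{-1-\kappa}\,dr .$$

**Theorem 2.4.** *For $h=2^{-L}$ and for $h=0$,*

$$G(h)\asymp\sqrt{\log\log(16+R(h))}.$$

In particular, for fixed $q$ and $h\to0$, with constants now depending on $q$,

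$$G(h)\asymp\begin{cases}1&\text{if }q<q_c,\\ \sqrt{\log\log\log(1/h)}&\text{if }q=q_c,\\ \sqrt{\log\log(1/h)}&\text{if }q>q_c.\end{cases}$$

In the plane, the best constant $G(0)$ over all plans grows like $\sqrt{\log\log(1/(2-q))}$ as $q\uparrow2$.

## 3 Plans with a large gap

### 3.1 Description of the construction

We build a tree of cubes in which all generations are equally costly to cross for a unit of evenly spread traffic. Fix a power of two $M\ge2$, depending only on $d$ and on the interval of exponents, such that $b:=M^d$ and $\beta:=b^{q-1}=M^{\kappa+q}$ satisfy $\beta\ge2(1+(2M)^\kappa)$. Set

$$R_k:=\sum_{i=0}^k(2M)^{i\kappa},\qquad\text{so that}\qquad R_{k+1}=1+(2M)^\kappa R_k\le\tfrac\beta2R_k .$$

The parameters are a number $\Lambda\ge1$ and an integer $m\ge3$. We put $n:=2^m$ and assume that $R_k\ge\Lambda\beta^n$ for some $k$. For $0\le j\le n$, let $k_j$ be the least $k$ with $R_k\ge\Lambda\beta^j$, and let $\ell_j:=(2M)^{-k_j}$. Then

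$$\Lambda\beta^j\le R_{k_j}\le\tfrac12\Lambda\beta^{j+1},$$

so $k_j$ is strictly increasing. For $j<n$, let $\mathcal D_j$ be the nonempty set of powers of two in $[2M\ell_{j+1},\ell_j]$. We have

$$\rho_j:=\int_{M\ell_{j+1}}^{\ell_j}r^{-1-\kappa}dr\ \asymp\ \sum_{\ell\in\mathcal D_j}\ell^{-\kappa}\ \asymp\ R_{k_{j+1}}-R_{k_j}\ \asymp\ \Lambda\beta^j. \tag{3.1}$$

Generation $0$ consists of the cube of side $\ell_0$ concentric with $\Omega$. The *core* $K'$ of a cube $K$ of generation $j<n$ is the concentric cube of side $M\ell_{j+1}$. It is divided into $b$ cubes of side $\ell_{j+1}$, the children of $K$.

Let $K_0,\dots,K_n$ be the random sequence that starts at generation $0$ and moves at each step to a uniformly chosen child. Given $s<t$, let $(\tilde K_j)$ agree with $(K_j)$ up to time $s$ and continue independently afterwards. Given both sequences, choose $X$ and $Y$ independently and uniformly in $K_t$ and $\tilde K_t$. Let $\gamma_{s,t}$ be the law of $(X,Y)$. Our plan is

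$$\gamma:=\sum_{(s,t)\in\mathcal I}\gamma_{s,t},\qquad \mathcal I:=\big\{\big((2i-1)2^k,\ 2i\,2^k\big):\ 0\le k<m,\ 1\le i\le n2^{-k-1}\big\}. \tag{3.2}$$

Note that $\#\mathcal I=n-1$ and $\sum_{\mathcal I}(t-s)=mn/2$. If $\ell_n\ge2h>0$, all our cubes and cores have their centres and vertices in $h\mathbb Z^d$, so $\gamma$ has resolution $h$.

### 3.2 Estimates of the two costs

**Lemma 3.1.** *Every plan $\gamma'\ge\gamma$ satisfies $A(\gamma')\gtrsim m(\Lambda n)^{1/q}$.*

*Proof.* For $K$ of generation $j<n$, define

$$\theta_K(x):=\frac1{\rho_j}\int_{M\ell_{j+1}}^{\ell_j}\mathbf 1_{\{r\ge2|x-c_K|_\infty\}}\,r^{-1-\kappa}dr .$$

This Lipschitz function equals $1$ on $K'$ and vanishes outside the interior of $K$. By (2.1) and (3.1),

$$\int|\nabla\theta_K|^p=2^pd\,\rho_j^{1-p}\asymp\Lambda^{1-p}b^{-j}.$$

Generation $j$ has $b^j$ cubes, and the sets $K\setminus K'$ are essentially disjoint. Hence

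$$\Big\|\sum_K|\nabla\theta_K|\Big\|_p\asymp n^{1/p}\Lambda^{-1/q}. \tag{3.3}$$

In the definition of $\gamma_{s,t}$, the event $K_{s+1}\ne\tilde K_{s+1}$ has probability at least $1/2$. On this event, $\theta_{K_j}(X)=1$ and $\theta_{K_j}(Y)=0$ for $s<j<t$. Therefore

$$\sum_K\int|\theta_K(x)-\theta_K(y)|\,d\gamma\ge\frac12\sum_{\mathcal I}(t-s-1)\ge\frac{(m-2)n}4 . \tag{3.4}$$

We conclude by Lemma 2.1, Hölder's inequality and (3.3). □

A single potential does worse than this family of potentials, by a factor $\sqrt m$.

**Lemma 3.2.** *We have $B(\gamma)\lesssim\sqrt m\,(\Lambda n)^{1/q}$.*

*Proof.* Let $u$ be Lipschitz with $\|\nabla u\|_p\le1$. For $K$ of generation $j<n$, let $K^\ell$ be the concentric cube of side $\ell$, and set

$$\eta(K):=\sum_{\ell\in\mathcal D_j}\ell\,\langle|\nabla u|\rangle_{K^\ell}.$$

A child $\hat K$ of $K$ fills a fraction $(2M)^{-d}$ of the smallest cube in this sum. The $L^1$ Poincaré inequality, applied along the cubes $K^\ell$, thus gives

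$$\big\langle|u-\langle u\rangle_K|\big\rangle_{\hat K}\lesssim\eta(K). \tag{3.5}$$

By Hölder's inequality, (2.1) and (3.1),

$$\eta(K)^p\lesssim\Lambda^{p-1}b^j\sum_{\ell\in\mathcal D_j}\langle|\nabla u|\rangle^p_{K^\ell}|K^\ell| .$$

As $K$ and $\ell$ vary, the shells $K^\ell\setminus K^{\ell/2}$ are essentially disjoint. Moreover, $K_j$ is uniformly distributed among $b^j$ cubes. With $\eta_t:=\eta(K_{t-1})$, inequality (2.3) therefore yields

$$\mathbb E\sum_{t=1}^n\eta_t^p\lesssim\Lambda^{p-1}. \tag{3.6}$$

Put $u_t:=\langle u\rangle_{K_t}$. By (3.5), $|u_t-u_{t-1}|\lesssim\eta_t$. For $(s,t)\in\mathcal I$, we have $0\le2s-t<s$, so the number $2u_s-u_{2s-t}$ is the same for both sequences defining $\gamma_{s,t}$. By symmetry and (3.5),

$$\begin{aligned}\int|u(x)-u(y)|\,d\gamma_{s,t}&\le2\,\mathbb E|u(X)-2u_s+u_{2s-t}|\\&\lesssim\mathbb E\eta_t+\mathbb E|u_t-2u_s+u_{2s-t}|.\end{aligned} \tag{3.7}$$

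We sum these two terms for a fixed realization of $(K_j)$. Hölder's inequality, used for each value of $k$ in (3.2), gives

$$\sum_{\mathcal I}\eta_t\le\sum_{k<m}(n2^{-k-1})^{1/q}\Big(\sum_t\eta_t^p\Big)^{1/p}\lesssim n^{1/q}\Big(\sum_t\eta_t^p\Big)^{1/p}.$$

Next, let $f$ equal $u_t-u_{t-1}$ on $(t-1,t]$, and let $\chi_{s,t}:=\mathbf 1_{(s,t]}-\mathbf 1_{(2s-t,s]}$. For suitable signs $\varepsilon_{s,t}$,

$$\sum_{\mathcal I}|u_t-2u_s+u_{2s-t}|=\int_0^nf\sum_{k<m}r_k,\qquad r_k:=\sum_{(s,t)\in\mathcal I,\ t-s=2^k}\varepsilon_{s,t}\chi_{s,t}.$$

On each dyadic interval of length $2^{k+1}$, the function $r_k$ takes the values $\pm1$ equally often, while $r_{k+1},\dots,r_{m-1}$ are constant. Whatever the signs, the $r_k$ are thus independent symmetric signs for the uniform probability on $(0,n]$. By the inequalities of Hölder and Khintchine, the integral is $\lesssim\sqrt m\,n^{1/q}(\sum_t\eta_t^p)^{1/p}$. Taking expectations and using (3.6) in (3.7) proves the lemma. □

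### 3.3 The lower bound and the counterexample

*Proof of the lower bound in Theorem 2.4.* The case $h=1$ is trivial. For $0<h\le1/2$, let $k$ be the largest integer with $(2M)^{-k}\ge2h$. Then $R(h)\lesssim R_k$. If $R_k<\beta^8$, the bound $G(h)\ge1$ is enough.

Otherwise, take $\Lambda=1$ and the largest $m\ge3$ with $\beta^{2^m}\le R_k$. The plan (3.2) has resolution $h$, so the two lemmas give $G(h)\gtrsim\sqrt m$. Since $R(h)\lesssim\beta^{2^{m+1}}$, we have $\log\log(16+R(h))\lesssim m$.

The case $h=0$ follows because $G(0)\ge G(h)$ and $R(h)\uparrow R(0)$. □

*Construction of the plan in Theorem 2.3.* Here $\kappa\ge0$, so $R_k\to\infty$ and all parameters $(m,\Lambda)$ are allowed. Let $\gamma^{m,\Lambda}$ be the plan (3.2) divided by $\sqrt m(\Lambda n)^{1/q}$. For fixed $m$, its mass tends to $0$ as $\Lambda\to\infty$.

If $\kappa>0$, we also have $\ell_n^{-\kappa}\le R_{k_n}\le\Lambda\beta^{n+1}$. The marginals of $\gamma_{s,t}$ are averages of uniform probabilities on cubes of side at least $\ell_n$. Hence the marginals of $\gamma^{m,\Lambda}$ have $L^r$ norm at most

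$$n\Lambda^{-1/q}\ell_n^{-d(1-1/r)}\le C(m,q,d)\,\Lambda^{\frac d\kappa(1-\frac1r)-\frac1q}.$$

The exponent is negative exactly when $r<r_c$.

For $k\ge1$, choose $\Lambda_k$ so large that $\gamma^{16^k,\Lambda_k}$ has mass at most $1$. If $\kappa>0$, require also that its marginals have $L^{r_k}$ norm at most $1$, where $1<r_k\uparrow r_c$. Set

$$\gamma^\infty:=\sum_{k\ge1}2^{-k}\gamma^{16^k,\Lambda_k}.$$

This plan is absolutely continuous, and its marginals have the required summability. Lemma 3.2 gives $B(\gamma^\infty)\lesssim1$, while Lemma 3.1 gives $A(\gamma^\infty)\gtrsim2^{-k}4^k$ for every $k$. It remains to normalize the mass. □

The last assertion of Theorem 2.3 is proved after Lemma 4.1.

## 4 Optimality of the construction

### 4.1 An explicit routing

Let $\gamma^s$ be the sum of a plan $\gamma$ and of its image under $(x,y)\mapsto(y,x)$. For dyadic cubes $K$, set

$$\gamma_K:=\gamma^s\{(x,y):x\in K,\ |x-y|_\infty\ge\ell(K)/4\},\qquad I_h:=\sum_{\ell(K)\ge h}\gamma_K\,\ell(K)^{1-d}\mathbf 1_K .$$

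We spread each trip over a fan of broken lines, as in [2, Proposition 3.2].

**Lemma 4.1.** *For every plan $\gamma$, there is $Q\in\mathcal Q(\gamma)$ with*

$$i_Q(w)\lesssim\int|w-x|_\infty^{1-d}\,\mathbf 1_{\{|w-x|_\infty\le|x-y|_\infty\}}\,d\gamma^s(x,y). \tag{4.1}$$

*If $\gamma$ has resolution $h\ge0$, then $A(\gamma)\lesssim\|I_h\|_q$.*

*Proof.* Use a constant path when $x=y$. Otherwise let $\delta:=|x-y|_\infty$. The points of $\overline\Omega$ within sup-distance $\delta$ of both $x$ and $y$ form a box of volume at least $\delta^d$. Choose $z$ uniformly in it, and follow $[x,z]$ and then $[z,y]$. For $\varphi\ge0$, extended by zero outside $\overline\Omega$, the mean integral of $\varphi$ along $[x,z]$ is at most a constant times

$$\delta^{1-d}\int_0^1t^{-d}\int_{|w-x|_\infty\le t\delta}\varphi(w)\,dw\,dt\le\int_{|w-x|_\infty\le\delta}\varphi(w)|w-x|_\infty^{1-d}\,dw .$$

The second segment is symmetric, and (4.1) follows.

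Suppose $h/2<|w-x|_\infty\le|x-y|_\infty$, and take the dyadic cube $K\ni x$ with $\ell(K)/2<|w-x|_\infty\le\ell(K)$. Then $\ell(K)\ge h$, $w\in3K$, and $(x,y)$ is counted in $\gamma_K$. This part of (4.1) is therefore

$$\lesssim\sum_{\ell(K)\ge h}\gamma_K\ell(K)^{1-d}\mathbf 1_{3K}(w).$$

If $h>0$, the first marginal of $\gamma^s$ has constant density on each cell $K$. This density is at most $2\gamma_Kh^{-d}$, because a cube of side $h/2$ covers at most half of any cell. The part $|w-x|_\infty\le h/2$ thus obeys the same bound. We conclude by (2.2) with $E_K=K$. □

By (4.1), $i_Q\lesssim|\cdot|^{1-d}*(\mu_0+\mu_1)$. If $q>q_c$, then $1<r_c<d$, and the Hardy–Littlewood–Sobolev inequality gives $\|i_Q\|_q\le C(q,d)\|\mu_0+\mu_1\|_{r_c}$. This completes the proof of Theorem 2.3.

### 4.2 From metrics to potentials

The next lemma is a version of Matoušek's construction [10] (see also [8, Theorem 2.6]), restricted to windows of $n$ consecutive branches.

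**Lemma 4.2.** *Consider a finite rooted tree with vertex weights $a_P>0$, whose vertices are partitioned into descending paths, called branches. Let $n\ge1$. There are Euclidean vectors $v(P)=(v_H(P))_H$, with coordinates indexed by the branches, having the following properties. Put $w(P):=v(P)-v(\text{parent of }P)$, with $w=v$ at the root.*

1. *We have $w_H(P)\ge0$, and $w_H(P)=0$ unless the path from the root to $P$ meets $H$.*
2. *We have $|w(P)|\lesssim\sqrt{\log(n+1)}\,a_P$.*
3. *Let $H_1,\dots,H_\nu$, $\nu\le n$, be consecutive branches met by the path from the root to $P$, and let $z_j$ be the total weight of its part in $H_j$. Then $\sum_jz_j\le2\big(\sum_jv_{H_j}(P)^2\big)^{1/2}$.*

*Proof.* Suppose that the path from the root to $P$ meets the branches $H^1,\dots,H^\mu$, in this order, with weights $x_1,\dots,x_\mu$. Set

$$v_{H^i}(P):=\sqrt{x_is_i},\qquad s_i:=\sum_{j=i}^{\min(\mu,\,i+n-1)}\Big(x_j-\frac{x_i}{2n}\Big)_+,$$

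and let the other coordinates vanish. For $i\le i'\le\min(\mu,i+n-1)$,

$$s_i\ge\sum_{j=i}^{i'}x_j-\frac{x_i}2\ge\frac12\sum_{j=i}^{i'}x_j. \tag{4.2}$$

Hence $\sum_jv_{H_j}(P)^2\ge\frac12\sum_{j\le l}z_jz_l\ge\frac14(\sum_jz_j)^2$, which is property 3.

Passing from the parent of $P$ to $P$ increases $x_\mu$ by $a_P$, possibly from the value $0$, and leaves the other $x_i$ unchanged. All coordinates are nondecreasing Lipschitz functions of $x_\mu$, which gives property 1.

For property 2, we bound their derivatives at almost every $x_\mu>0$. That of $v_{H^\mu}$ is at most $1$. For $i<\mu$, that of $v_{H^i}$ vanishes unless $i$ belongs to

$$J:=\{i:\ \mu-n<i<\mu,\ x_i\le2nx_\mu\}.$$

For $i\in J$, put $y_i:=x_\mu+\sum_{j\in J,\,j\ge i}x_j$. By (4.2), the squared derivative is at most

$$\frac{x_i}{4s_i}\le\frac{x_i}{2y_i}\le\frac12\log\frac{y_i}{y_i-x_i}.$$

The sum over $J$ telescopes and is at most $\frac12\log(1+2n^2)$. □

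**Proposition 4.3.** *Let $h=2^{-L}$, and let $\xi\ge0$ satisfy $\|\xi\|_p=1$. There is a Lipschitz map $F$ from $\overline\Omega$ to a Euclidean space such that*

$$\|\nabla F\|_p\lesssim\sqrt{\log\log(16+R(h))} \tag{4.3}$$

*and, for all $x,y\in\overline\Omega$,*

$$\sum_{\substack{K\ni x\ \text{dyadic}\\ h\le\ell(K)\le4|x-y|_\infty}}\ell(K)\langle\xi\rangle_K\lesssim|F(x)-F(y)|. \tag{4.4}$$

*Proof.* **Step 1: the tree.** We use the usual principal cubes of $\xi$. The root is $\overline\Omega$. The children of a principal cube $P$ are the maximal dyadic cubes $K\subset P$ with $\ell(K)\ge h$ and $\langle\xi\rangle_K>2\langle\xi\rangle_P$. Their union fills at most half of $P$, and its complements $E_P$ in $P$ are pairwise disjoint. Below, $P$ and $P'$ always denote principal cubes. With $a_P:=\ell(P)\langle\xi\rangle_P>0$, (2.3) reads

$$\sum_Pa_P^p\,\ell(P)^{d-p}\lesssim1. \tag{4.5}$$

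Define $t_P>0$ and $\Theta\ge1$ by

$$t_P^p:=\sum_{P'\subseteq P}\Big(1+\log_2\frac{\ell(P)}{\ell(P')}\Big)^{2p}a_{P'}^p,\qquad\Theta:=\sum_{k=0}^L(1+k)^{2p}2^{k(d-p)} .$$

Exchanging sums and using (4.5), we obtain

$$\sum_Pt_P^p\,\ell(P)^{d-p}\lesssim\Theta. \tag{4.6}$$

If $P'\subseteq P$ has side $2^{-k}\ell(P)$, then $a_{P'}\le(1+k)^{-2}t_P$. So every descending path starting at $P$ has total weight at most $2t_P$.

Join each cube that has children to one child maximizing $t$. This partitions the tree into branches. The sum of $t^p$ over the children of $P$ is at most $t_P^p$. Hence $t^p$ is nonincreasing along descending paths, and is at least halved at each change of branch.

Put $n:=1+\lceil\log_2\Theta\rceil$. We claim that

$$\log(n+1)\lesssim\log\log(16+R(h)). \tag{4.7}$$

Let $\bar R:=\sum_{k=0}^L2^{k\kappa}\asymp1+R(h)$, and recall that $d-p=\kappa(p-1)$. If $\kappa\ge0$, then $L+1\le\bar R$ and $2^{L(d-p)}\le\bar R^{p-1}$, so $\Theta\le\bar R^{3p}$. If $\kappa<0$, then

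$$\Theta\lesssim\min(L+1,1/|\kappa|)^{2p+1}\lesssim\bar R^{2p+1}.$$

This proves (4.7).

**Step 2: the map.** For a cube $K$, let $\varphi_K(x):=(1-\operatorname{dist}_\infty(x,K)/\ell(K))_+$. It equals $1$ on $K$ and vanishes outside $3K$. Take $v,w$ from Lemma 4.2. The components of $F$ are, for all principal cubes $P$ and all branches $H$,

$$\psi_P(x):=\langle\xi\rangle_P\,\varphi_{5P}(x)\,(x-c_P),\qquad\tau_P:=\Theta^{-1/p}t_P\,\varphi_P,$$

$$g_H:=\sum_{P\in H}a_P\varphi_P,\qquad f_H:=\sum_Pw_H(P)\varphi_P .$$

Grouping the contributions of each cube and using property 2 of Lemma 4.2, we find

$$|\nabla F|\lesssim\sum_P\frac{\Theta^{-1/p}t_P+\sqrt{\log(n+1)}\,a_P}{\ell(P)}\,\mathbf 1_{15P}.$$

Now (4.3) follows from (2.2), the disjointness of the $E_P$, and (4.5)–(4.7).

**Step 3: separation of points.** We may assume $\delta:=|x-y|_\infty>0$. Let $P_0$ be the smallest principal cube containing $x$ with $\ell(P_0)>\delta/2$. Let $P_1\supset\dots\supset P_k$, $k\ge0$, be the smaller principal cubes containing $x$.

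A dyadic cube $K$ of side at least $h$ satisfies $\langle\xi\rangle_K\le2\langle\xi\rangle_P$, where $P$ is the smallest principal cube containing it. Also, the means $\langle\xi\rangle_P$ increase down the tree. Summing geometric series, we see that the left side of (4.4) is

$$\lesssim\delta\langle\xi\rangle_{P_0}+\sum_{i=1}^ka_{P_i}.$$

Since $x,y\in5P_0$, the first term is at most $|\psi_{P_0}(x)-\psi_{P_0}(y)|$.

Suppose $k\ge1$. Since $\ell(P_1)\le\delta/2$,

$$\varphi_P(y)=0\quad\text{for all }P\subseteq P_1. \tag{4.8}$$

Let the path $P_1,\dots,P_k$ meet the branches $H_0,\dots,H_\nu$ with weights $z_0,\dots,z_\nu$. We estimate $\sum_jz_j$ in three parts.

- Each cube of $H_0$ either contains $x$ or lies in $P_1$. By (4.8), all terms of $g_{H_0}(x)-g_{H_0}(y)$ are nonnegative, and $z_0\le g_{H_0}(x)-g_{H_0}(y)$.

- For $j\ge1$, only cubes contained in $P_1$ contribute to $f_{H_j}$. Thus $f_{H_j}(y)=0$, while $f_{H_j}(x)\ge\sum_{P\ni x}w_{H_j}(P)=v_{H_j}(P_k)$. Property 3 gives $z_1+\dots+z_{\min(\nu,n)}\le2|F(x)-F(y)|$.

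- If $\nu>n$, the first cube $P$ of $H_{n+1}$ satisfies $t_P^p\le2^{-n}t_{P_1}^p\le t_{P_1}^p/\Theta$. Hence $\sum_{j>n}z_j\le2t_P\le2(\tau_{P_1}(x)-\tau_{P_1}(y))$.

Together these prove (4.4). □

### 4.3 The upper bound

*Proof of the upper bound in Theorem 2.4.* Let $\gamma$ be any plan, let $h=2^{-L}$, and take $\xi$ and $F$ as in Proposition 4.3. The integral of the left side of (4.4) against $\gamma^s$ is exactly $\int\xi I_h$. If $Z$ is a standard Gaussian vector in the target of $F$, then

$$\begin{aligned}\int\xi I_h&\lesssim\int|F(x)-F(y)|\,d\gamma=\sqrt{\frac\pi2}\ \mathbb E\int|Z\cdot F(x)-Z\cdot F(y)|\,d\gamma\\&\lesssim B(\gamma)\,\big(\mathbb E\|\nabla(Z\cdot F)\|_p^p\big)^{1/p}\lesssim B(\gamma)\|\nabla F\|_p .\end{aligned}$$

The last step uses that $Z\cdot\partial_iF$ is a centred Gaussian of variance $|\partial_iF|^2$, so the dimension of the target plays no role. Taking the supremum over $\xi$ gives

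$$\|I_h\|_q\lesssim\sqrt{\log\log(16+R(h))}\,B(\gamma).$$

By monotone convergence, this also holds for $h=0$. For a plan of resolution $h$, Lemma 4.1 concludes the proof. □

## 5 The discrete functional

Let $h=2^{-L}\le1/2$. We identify the $N=h^{-d}$ cells with their centres, and lattice functions with functions that are constant on cells. The upwind operator of Rouy and Tourin [13] is

$$DU(S):=\frac1h\Big(\sum_{i=1}^d\max\{U(S)-U(S-he_i),\ U(S)-U(S+he_i),\ 0\}^2\Big)^{1/2},$$

where neighbours outside $\Omega$ are omitted. For $\xi>0$, Fast Marching computes the solution $U=c^h_\xi(S,\cdot)\ge0$ of $DU=\xi$ off $S$, with $U(S)=0$. Given weights $\gamma_{S,T}\ge0$, the functional [2, (5.3)] for the power cost is

$$J^h(\xi)=\frac1p\|\xi\|_p^p-\sum_{S,T}c_\xi^h(S,T)\gamma_{S,T}.$$

By homogeneity, $\inf J^h=-A^h(\gamma)^q/q$, where

$$A^h(\gamma):=\sup\Big\{\sum c_\xi^h(S,T)\gamma_{S,T}:\ \xi>0,\ \|\xi\|_p\le1\Big\}.$$

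Evaluating $J^h$ requires one potential for each source. The corresponding quantity with a single potential is

$$B^h(\gamma):=\sup\Big\{\sum|U(S)-U(T)|\gamma_{S,T}:\ \|DU\|_p\le1\Big\}.$$

**Theorem 5.1.** *The best constant $G^h$ such that $A^h(\gamma)\le G^hB^h(\gamma)$ for all nonnegative weights satisfies*

$$G^h\asymp\sqrt{\log\log(16+R(h))}.$$

*Proof.* Put $\bar DU:=\max(DU,D(-U))$. The difference of $U$ along an edge is bounded by $hDU$ at one of its ends, so $\|\bar DU\|_p\asymp\|DU\|_p$. We use three elementary facts.

*Comparison.* If $\xi>0$ and $DV\le\xi$, then

$$V(T)-V(S)\le c_\xi^h(S,T). \tag{5.1}$$

Indeed, let $0<\lambda<1$. At a minimum point $T\ne S$ of $c_\xi^h(S,\cdot)-\lambda V$, we would have $\xi(T)\le\lambda DV(T)<\xi(T)$. So the minimum is at $S$, and we let $\lambda\uparrow1$.

*Extension.* Take a Lipschitz partition of unity $(\omega_S)$ on $\overline\Omega$, with $\omega_S=1$ on $\frac12S$, $\omega_S=0$ outside $\frac32S$, and $|\nabla\omega_S|\lesssim1/h$. Then $EU:=\sum_SU(S)\omega_S$ equals $U(S)$ on $\frac12S$, and

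$$|\nabla EU|\lesssim\sum_SDU(S)\mathbf 1_{3S}. \tag{5.2}$$

*Averaging.* If $u$ is Lipschitz and $U(S)=\langle u\rangle_S$, Poincaré's inequality gives

$$\bar DU(S)\lesssim h^{-d}\int_{3S\cap\Omega}|\nabla u|. \tag{5.3}$$

Diagonal weights affect neither $A^h$ nor $B^h$, so we assume $\gamma_{S,S}=0$. Let $\bar\gamma$ be the plan of resolution $h$ giving mass $\gamma_{S,T}$ to $S\times T$. A fraction $4^{-d}$ of this mass lies in $\frac12S\times\frac12T$. Hence (5.2) yields

$$B^h(\gamma)\lesssim B(\bar\gamma). \tag{5.4}$$

**Upper bound.** Split $Q\in\mathcal Q^q(\bar\gamma)$ as $\sum_SQ_S$, according to the cell of the starting point. The function $U_S:=c^h_\xi(S,\cdot)$ satisfies $DU_S\le\xi$ everywhere. By Lemma 2.1 and (5.2),

$$\sum c_\xi^h(S,T)\gamma_{S,T}\le4^d\sum_S\int|\nabla EU_S|\,i_{Q_S}\lesssim\|\xi\|_p\|i_Q\|_q .$$

Thus $A^h(\gamma)\lesssim A(\bar\gamma)\le G(h)B(\bar\gamma)$.

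It remains to reverse (5.4). Let $\|\nabla u\|_p\le1$, and put $U(S):=\langle u\rangle_S$ and $V(S):=h\langle|\nabla u|\rangle_S$. The mean of $|u(x)-u(y)|$ on $S\times T$ is

$$\lesssim|U(S)-U(T)|+V(S)+V(T).$$

By (5.3), $\|DU\|_p\lesssim1$. For independent symmetric signs $\varepsilon_S$, we have $\|D(\varepsilon V)\|_p\lesssim1$ and

$$\mathbb E|\varepsilon_SV(S)-\varepsilon_TV(T)|=\max(V(S),V(T))\qquad(S\ne T).$$

Testing $B^h$ with $U$ and with $\varepsilon V$ gives $B(\bar\gamma)\lesssim B^h(\gamma)$. Hence $G^h\lesssim G(h)$, and Theorem 2.4 applies.

**Lower bound.** Applying (5.1) to $\pm U$ shows that $B^h\lesssim A^h$. This settles the case $R_k<\beta^8$ of section 3.3. Otherwise, take the plan of resolution $h$ chosen there, and let $\gamma_{S,T}$ be the mass it gives to $S\times T$ for $S\ne T$. By (5.4) and Lemma 3.2, $B^h(\gamma)\lesssim\sqrt m\,n^{1/q}$.

Let $V_K(S):=\langle\theta_K\rangle_S$. By (5.3) and (3.3), there is a positive $\xi\ge\sum_K\bar DV_K$ with $\|\xi\|_p\lesssim n^{1/p}$. Since $D$ is subadditive, (5.1) applies to every sum $\sum_K\pm V_K$. Choosing the signs for each pair $(S,T)$, we get

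$$c^h_\xi(S,T)\ge\sum_K|V_K(S)-V_K(T)| .$$

The function $V_K$ equals $1$ on the cells of $K'$ and $0$ on the cells outside $K$. The count leading to (3.4) is therefore unchanged, and gives $A^h(\gamma)\gtrsim m\,n^{1/q}$. Hence $G^h\gtrsim\sqrt m\gtrsim\sqrt{\log\log(16+R(h))}$. □

*Remark 5.2.* The same order holds for the nearest-neighbour road network on the lattice. By the minimax theorem, the least $\ell^q$ norm of the edge loads is the maximum of $\sum d_\lambda(S,T)\gamma_{S,T}$ over edge lengths $\lambda\ge0$ with $\|\lambda\|_{\ell^p}\le1$, where $d_\lambda$ is the graph distance. We have $c_\xi^h\le d_\lambda$ when $\lambda_{SS'}=h\max(\xi(S),\xi(S'))$. By (5.1), we have $d_\lambda\le c^h_\xi$ when $h\xi(S)\ge\sqrt d\max_{S'}\lambda_{SS'}$ for all $S$. This least norm is therefore comparable to $h^{\kappa/q}A^h(\gamma)$.
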